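# Singular Value Inequalities Between the Three Square Reshapings of a Tensor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The balanced spectral $(k,p)$-support norm measures a tensor through one square reshaping. A fourth-order tensor has three such reshapings $T_1,T_2,T_3$, and we ask how their singular values constrain each other. We determine all exponents $p_1,p_2,p_3\in(0,\infty]$ and $\theta\in(0,1)$ for which the Schatten norm inequality $\|T_3\|_{S_{p_3}}\le C\|T_1\|_{S_{p_1}}^{\theta}\|T_2\|_{S_{p_2}}^{1-\theta}$ holds with a dimension-free constant. The best constant is then $1$. Together with Hölder's inequality and monotonicity, these inequalities imply every dimension-free multiplicative inequality among Schatten norms of the three reshapings. The rank inequality $\operatorname{rank}T_3\le\operatorname{rank}T_1\cdot\operatorname{rank}T_2$ is a limiting case. We show that it is stable under perturbation, with dimension-free linear error, at the cost of a logarithmic factor in the rank. Finally, for $d\times d\times d\times d$ tensors and $k\le d$, each balanced $(k,p)$-support norm is at most $2\sqrt d$ times the geometric mean of the other two. This is optimal within a factor $2$ when $d$ is a perfect square.

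**INDEX TERMS** Square deal, spectral $(k,p)$-support norm, Schatten norm, rank inequality, partial transpose.

## I. INTRODUCTION

Convex methods for tensor completion usually rearrange the tensor into a matrix and penalize its singular values. The square deal [2] makes this matrix as nearly square as possible. Wei, Wang, Wang and Feng [1] apply the spectral $(k,p)$-support norm [3] to it, in order to fit the decay of its singular values as well as its rank.

Their definition involves a choice. A $d\times d\times d\times d$ tensor has three equally square reshapings $T_1,T_2,T_3$, and the balanced norm uses one of them. The spectrum can depend heavily on this choice: $T_1$ may have rank one while $T_2$ and $T_3$ are multiples of orthogonal matrices. So which decay patterns can the three reshapings of one tensor have simultaneously?

For exact ranks there is a constraint,

$$\operatorname{rank}T_3\le\operatorname{rank}T_1\cdot\operatorname{rank}T_2, \tag{1}$$

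conjectured by Cadney, Huber, Linden and Winter [5] and proved by Song, Chen, Sun and Hu [6]. It says nothing about matrices of full rank with decaying singular values. For norms the known result is negative. For a fixed $p<2$, the Schatten-$p$ norms of different reshapings of a unit tensor do not constrain each other when the dimensions are unrestricted [7].

We show that constraints reappear when the exponents are allowed to differ, and we find all the dimension-free multiplicative ones. Two examples, valid in all dimensions, are

$$\|T_3\|_{S_{4/3}}^2\le\|T_1\|_*\|T_2\|_*,\qquad \|T_3\|_{S_4}^2\le\|T_1\|_*\|T_2\|, \tag{2}$$

where $\|\cdot\|_*$ and $\|\cdot\|$ are the nuclear and spectral norms. The proofs rest on a comparison of the leading singular values of the three matrices. They do not use (1), so they also give a new proof of it.

Notations and earlier work are collected in §II, and §III sets up the problem. Leading singular values are compared in §IV. The Schatten norm inequalities and their completeness are proved in §V. The balanced $(k,p)$-support norms are treated in §VI, and §VII concludes.

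## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

Scalars may be real or complex, and $M^*$ is the adjoint of $M$. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are padded with zeros. A matrix is *flat* if its nonzero singular values are equal. For an integer $k\ge0$, put

$$\kappa_k(M)=\Big(\sum_{j\le k}\sigma_j^2\Big)^{1/2},\qquad \tau_k(M)=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

Thus $\kappa_k(M)$ is the maximum of $|\langle M,Y\rangle|$ over $\operatorname{rank}Y\le k$ and $\|Y\|_F\le1$, and $\tau_k(M)$ is the distance from $M$ to rank at most $k$. Both are $1$-Lipschitz in the Frobenius norm.

It is convenient to index the Schatten (quasi-)norms by

$$N_s(M):=\|M\|_{S_p},\qquad s=\frac1p-\frac12\in\Big[-\frac12,\infty\Big).$$

A flat matrix of rank $R$ and unit Frobenius norm has $N_s=R^s$. For $M\neq0$, the function $s\mapsto\log N_s(M)$ is nondecreasing, and it is convex by Hölder's inequality. We use the standard bounds

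$$\tau_k\le(k+1)^{-s}N_s\quad(s>0),\qquad \kappa_k\le k^{-s}N_s\quad(s<0), \tag{3}$$

$$N_s(M)\le(\operatorname{rank}M)^{s-t}N_t(M)\quad(s\ge t). \tag{4}$$

### B. RELATED WORK

#### 1) SPECTRAL $(k,p)$-SUPPORT NORM

For $k\ge1$ and $1\le p\le\infty$, the unit ball of $\|\cdot\|_{(k,p)}$ is the convex hull of the matrices with rank at most $k$ and Schatten-$p$ norm at most $1$ [3]. For $p=2$ its dual norm is $\kappa_k$. With $1/p+1/q=1$,

$$\max\{\|M\|_{S_p},\,k^{-1/q}\|M\|_*\}\le\|M\|_{(k,p)}\le\|M\|_{S_p}+k^{-1/q}\|M\|_*. \tag{5}$$

The lower bound is checked on the generating matrices. For the upper bound, split the singular values into consecutive groups of $k$, and bound each value after the first group by the mean of the preceding group.

If $M$ is flat of rank at least $k$, averaging over all $k$-subsets of its singular pairs gives $\|M\|_{(k,p)}=k^{-1/q}\|M\|_*$.

#### 2) COMPARISON OF RESHAPINGS

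Operator norms of different unfoldings are compared in [9], with factors that depend on the dimensions. Ranks of square reshapings are compared with the CP rank in [10]. Besides conjecturing (1), Cadney *et al.* [5] proved that each Tucker rank is at most $\operatorname{rank}T_1\cdot\operatorname{rank}T_2$. Theorem 2 gives stable forms of both rank inequalities.

#### 3) ENTROPY INEQUALITIES

For $\|M\|_F=1$, the number $s^{-1}\log N_s(M)$ is the Rényi entropy of order $p/2$ of the squared singular values. At order one, the analogue of (1) follows from strong subadditivity [8]. For any other single order in $(0,\infty)$, there are no homogeneous inequalities beyond nonnegativity [7].

Inequalities that mix several orders occur in the chain rules of Dupuis [11], and our boundary cases obey the same type of relation among the orders. Vrana [12] interpolates between entropies and tensor monotones by means of tensor powers. We are not aware of an earlier statement of Theorem 3 or Theorem 4.

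#### 4) SOURCES OF THE METHOD

Lemma 2 is a form of the operator inequality of Lin, Kim and Hsieh [13]. Overlaps of projections were used for entropy inequalities earlier in [14]. Lemma 3 is a noncommutative version of the leverage-score reweighting lemma of Cohen *et al.* [15], proved with a log-determinant potential as in operator scaling [16]. Splitting a tensor into pieces by operations on single modes is familiar from entanglement concentration [17].

## III. PROBLEM FORMULATION

### A. THE THREE RESHAPINGS

Let $\mathcal T\in\mathbb V_1\otimes\mathbb V_2\otimes\mathbb V_3\otimes\mathbb V_4$, where each $\mathbb V_l$ has dimension at most $d$. Put

$$\ell=\lfloor\log_2d\rfloor+1.$$

The matrices $T_1,T_2,T_3$ are the reshapings along the splits

$$\{1,2\}\,|\,\{3,4\},\qquad\{1,3\}\,|\,\{2,4\},\qquad\{1,4\}\,|\,\{2,3\}.$$

We seek relations among their singular values that hold for every $\mathcal T$. Permuting modes $2,3,4$ permutes the three reshapings arbitrarily, so each result holds for every ordering of $T_1,T_2,T_3$.

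The results also apply to tensors of higher order. Given two sets of modes $S$ and $S'$, group the modes into $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and the rest. The three reshapings are then those along $S$, $S'$ and their symmetric difference.

### B. THE TEST TENSORS

Define unit tensors of size $m\times m\times m\times m$ by

$$\mathcal E^1_m=\tfrac1m(\delta_{ab}\delta_{ce}),\qquad \mathcal E^2_m=\tfrac1m(\delta_{ac}\delta_{be}),\qquad \mathcal E^3_m=\tfrac1m(\delta_{ae}\delta_{bc}),$$

where $(a,b,c,e)$ is the index. The $i$-th reshaping of $\mathcal E^i_m$ has rank one. The other two are flat of rank $m^2$.

Let $\boxtimes$ denote the mode-wise Kronecker product. Up to permutations of rows and columns, the $i$-th reshaping of $\mathcal T\boxtimes\mathcal T'$ is $T_i\otimes T_i'$. Hence every $N_s(T_i)$ is multiplicative under $\boxtimes$.

## IV. COMPARISON OF LEADING SINGULAR VALUES

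### A. A DYADIC DECOMPOSITION

A matrix acting on one mode is understood to act as the identity on the others. All upper bounds in this paper come from the following lemma.

**Lemma 1.** *Let $\mathcal U\subset\mathbb V_1\otimes\mathbb V_2$ and $\mathcal W\subset\mathbb V_1\otimes\mathbb V_3$ be subspaces of dimensions at most $k_1$ and $k_2$, where $k_1,k_2\ge1$. There are matrices $g_0,\dots,g_{\ell-1}$ on $\mathbb V_2$ and $h_0,\dots,h_{\ell-1}$ on $\mathbb V_3$ with the following properties, where $G_i=g_i^*g_i$ and $H_j=h_j^*h_j$.*

*(i) $\sum_iG_i=I$ and $\sum_jH_j=I$.*

*(ii) For each $m\ge0$, both $\sum_{i\le m}G_i$ and $\sum_{j\le m}H_j$ have rank less than $2^{m+1}$.*

*(iii) The orthogonal projections $P_i$ onto $(g_i\mathcal U)\otimes\mathbb V_3\otimes\mathbb V_4$ and $Q_j$ onto $(h_j\mathcal W)\otimes\mathbb V_2\otimes\mathbb V_4$ satisfy*

$$\|P_iQ_j\|^2\le\omega_{ij}:=\min\{1,\ k_1k_22^{-i-j}\}.$$

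Two auxiliary lemmas are needed. For a subspace $\mathcal U\subset\mathbb V_1\otimes\mathbb V$ with orthogonal projection $P_{\mathcal U}$, define its *leverage* by

$$\lambda(\mathcal U)=\|\operatorname{tr}_1P_{\mathcal U}\|,$$

where $\operatorname{tr}_1$ is the partial trace over $\mathbb V_1$.

**Lemma 2 (cf. [13]).** *The orthogonal projections $P$ onto $\mathcal U\otimes\mathbb V_3$ and $Q$ onto $\mathcal W\otimes\mathbb V_2$ satisfy $\|PQ\|^2\le\lambda(\mathcal U)\lambda(\mathcal W)$.*

*Proof.* Let the columns of $U$ and $W$ be orthonormal bases of the two subspaces. Let $U_a$ and $W_a$ be their slices with mode-1 index $a$. Then $\operatorname{tr}_1P_{\mathcal U}=\sum_aU_aU_a^*$, and similarly for $\mathcal W$.

The norm of $PQ$ equals that of the cross Gram matrix

$$\sum_aU_a^*\otimes W_a=\sum_a(I\otimes W_a)(U_a^*\otimes I).$$

This is a block row times a block column. Their squared norms are $\|\sum_aW_aW_a^*\|$ and $\|\sum_aU_aU_a^*\|$. ∎

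**Lemma 3.** *Let $\mathcal U\subset\mathbb V_1\otimes\mathbb V$ have dimension at most $r$, where $r\ge1$, and let $\beta>0$. There is a matrix $0\preceq g\preceq I$ on $\mathbb V$ such that*

$$\lambda(g\,\mathcal U)\le\beta,\qquad\operatorname{rank}(I-g^2)<r/\beta.$$

*Proof.* If $\mathcal U=\{0\}$, take $g=I$. Otherwise let the columns of $U$ be an orthonormal basis of $\mathcal U$. For $\eta>0$, minimize

$$F(G)=\log\det\big(\eta I+U^*(I\otimes G)U\big)-\beta\log\det G$$

over $0\prec G\preceq I$. The first term is bounded below and the second tends to $+\infty$ as $G$ becomes singular. So a minimizer $G=g_\eta^2$ exists, with $g_\eta\succ0$. Put

$$B_\eta=(I\otimes g_\eta)U,\qquad P_\eta=B_\eta(\eta I+B_\eta^*B_\eta)^{-1}B_\eta^*,\qquad L_\eta=\operatorname{tr}_1P_\eta.$$

For Hermitian $D$, the derivative of $F(g_\eta(I+tD)g_\eta)$ at $t=0$ is $\operatorname{tr}[D(L_\eta-\beta I)]$.

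Every direction $D=-vv^*$ is feasible for small $t>0$. Hence $L_\eta\preceq\beta I$.

Next let $D$ be the spectral projection of $G$ for its eigenvalues below $1$. This direction is feasible for small $t$ of either sign, so the derivative vanishes. Therefore

$$\beta\operatorname{rank}(I-g_\eta^2)=\operatorname{tr}(DL_\eta)\le\operatorname{tr}P_\eta<r.$$

Let $\eta\to0$ along a sequence for which $g_\eta\to g$ and $P_\eta\to P$. Rank is integer valued and lower semicontinuous, so $\operatorname{rank}(I-g^2)<r/\beta$. Also $P\succeq0$ and $\operatorname{tr}_1P\preceq\beta I$.

Finally, $\|(I-P_\eta)B_\eta\|\le\sqrt\eta/2$, so $P$ fixes every vector of $g\,\mathcal U$. Thus $P\succeq P_{g\mathcal U}$, which gives $\lambda(g\,\mathcal U)\le\beta$. ∎

*Proof of Lemma 1.* Start from $R_{\ell-1}=I$ on $\mathbb V_2$, which has rank less than $2^\ell$. For $i=\ell-1,\dots,0$, apply Lemma 3 to $R_i\mathcal U$ with $r=k_1$ and $\beta=k_12^{-i}$. With the resulting $g$, set

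$$g_i=gR_i,\qquad R_{i-1}=(I-g^2)^{1/2}R_i.$$

Then $\lambda(g_i\mathcal U)\le k_12^{-i}$, $\operatorname{rank}R_{i-1}<2^i$, and $R_i^*R_i=G_i+R_{i-1}^*R_{i-1}$.

In particular $R_{-1}=0$, so $\sum_{i\le m}G_i=R_m^*R_m$ for $m<\ell$. This proves (i) and (ii) for the $G_i$. Construct the $h_j$ from $\mathcal W$ in the same way. Lemma 2 then gives (iii). ∎

For any tensor $\mathcal X$, write $\mathcal X^{ij}=(g_i\otimes h_j)\mathcal X$. Property (i) gives

$$\langle\mathcal X,\mathcal Y\rangle=\sum_{i,j}\langle\mathcal X^{ij},\mathcal Y^{ij}\rangle. \tag{6}$$

### B. THE COMPARISON THEOREMS

**Theorem 1.** *For every $\mathcal T$ and all integers $k_1,k_2\ge0$, with $R=\ell^2k_1k_2$,*

$$\kappa_{k_2}(T_2)\le\kappa_R(T_3)+2\tau_{k_1}(T_1), \tag{7}$$

$$\tau_R(T_3)\le\tau_{k_2}(T_2)+2\tau_{k_1}(T_1). \tag{8}$$

*Proof.* Both claims are immediate if $k_1k_2=0$. Otherwise, consider tensors $\mathcal X$ and $\mathcal Y$ with $\operatorname{rank}X_1\le k_1$, $\operatorname{rank}Y_2\le k_2$ and $\|\mathcal Y\|_F\le1$. Apply Lemma 1 to the column spaces of $X_1$ and $Y_2$.

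Then $P_i$ fixes $\mathcal X^{ij}$ and $Q_j$ fixes $\mathcal Y^{ij}$. By (6) and the Cauchy–Schwarz inequality,

$$|\langle\mathcal X,\mathcal Y\rangle|\le\sum_{i,j}\sqrt{\omega_{ij}}\,\|\mathcal X^{ij}\|_F\|\mathcal Y^{ij}\|_F\le\langle\mathcal X,\Theta\mathcal X\rangle^{1/2},\qquad\Theta=\sum_{i,j}\omega_{ij}G_i\otimes H_j.$$

The matrix $\Theta$ acts on modes $2$ and $3$, and $0\preceq\Theta\preceq I$.

By (i) and (ii), $\sum_{i\le m}\operatorname{tr}G_i\le2^{m+1}-1=\sum_{i\le m}2^i$ for every $m<\ell$. Summation by parts gives $\sum_i2^{-i}\operatorname{tr}G_i\le\ell$, and the same holds for the $H_j$. Hence $\operatorname{tr}\Theta\le R$.

Ky Fan's maximum principle now gives $\langle\mathcal X,\Theta\mathcal X\rangle\le\kappa_R(X_3)^2$. Maximizing over $\mathcal Y$, we obtain

$$\kappa_{k_2}(X_2)\le\kappa_R(X_3),\qquad\text{equivalently}\qquad\tau_R(X_3)\le\tau_{k_2}(X_2). \tag{9}$$

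Choose $X_1$ to be a best rank-$k_1$ approximation of $T_1$, so that $\|\mathcal T-\mathcal X\|_F=\tau_{k_1}(T_1)$. The Lipschitz property of $\kappa$ and $\tau$ turns (9) into (7) and (8). ∎

For the tails, the dependence on $d$ can be removed.

**Theorem 2.** *Let $k_1,k_2\ge1$ and $\varepsilon^2=\tau_{k_1}(T_1)^2+\tau_{k_2}(T_2)^2$. In the Frobenius norm:*

*(a) $T_3$ is within $2\varepsilon$ of a matrix of rank at most $8k_1k_2\log_2(4k_1k_2)$.*

*(b) $\mathcal T$ is within $4\varepsilon$ of a tensor whose four Tucker ranks are less than $4k_1k_2$.*

*Proof.* Let $X_1$ and $Y_2$ be best approximations of $T_1$ and $T_2$ of ranks at most $k_1$ and $k_2$. Apply Lemma 1 to their column spaces. Put

$$n=\lceil\log_2(k_1k_2)\rceil,\qquad\Gamma=\sum_{i+j\le n}G_i\otimes H_j,\qquad\mathcal Z=\Gamma\mathcal T.$$

If $i+j>n$, then $\omega_{ij}\le1/2$, so $\|P_i+Q_j\|\le1+\|P_iQ_j\|\le7/4$. For such pairs,

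$$\tfrac14\|\mathcal T^{ij}\|_F^2\le\|(I-P_i)\mathcal T^{ij}\|_F^2+\|(I-Q_j)\mathcal T^{ij}\|_F^2\le\|(\mathcal T-\mathcal X)^{ij}\|_F^2+\|(\mathcal T-\mathcal Y)^{ij}\|_F^2.$$

Since $0\preceq I-\Gamma\preceq I$, summing and using (6) gives

$$\|\mathcal T-\mathcal Z\|_F^2\le\langle\mathcal T,(I-\Gamma)\mathcal T\rangle=\sum_{i+j>n}\|\mathcal T^{ij}\|_F^2\le4\varepsilon^2.$$

By (ii),

$$\operatorname{rank}Z_3\le\operatorname{rank}\Gamma\le\sum_{i=0}^n2^{i+1}2^{n-i+1}=(n+1)2^{n+2}.$$

As $2^n<2k_1k_2$, this proves (a).

The mode-2 fibers of $\mathcal Z$ lie in the range of $\sum_{i\le n}G_i$, whose dimension is less than $2^{n+1}<4k_1k_2$. So the mode-2 unfolding of $\mathcal T$ is within $2\varepsilon$ of a matrix of rank less than $4k_1k_2$.

The mode permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ preserve all three splits, so the same holds for every mode. The squared error of the truncated higher-order SVD is at most the sum of the four squared mode-wise errors [18]. This sum is at most $16\varepsilon^2$, which proves (b). ∎

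**Remark 1 (Size of the Rank).** The tensor $\mathcal E^1_m\boxtimes\mathcal E^2_{m'}$ has flat reshapings of ranks $m'^2$, $m^2$ and $m^2m'^2$. Hence the product $k_1k_2$ is needed in Theorems 1 and 2(a). We do not know whether the logarithms are needed.

## V. SCHATTEN NORM INEQUALITIES

### A. THE SHARP INEQUALITIES

For Schatten norms the logarithms disappear, because these norms are multiplicative.

**Theorem 3.** *Let $s_1,s_2,s_3\in[-\frac12,\infty)$ and $0<\theta<1$. If*

$$s_3\le\min\{\theta s_1,\ (1-\theta)s_2\}\qquad\text{and}\qquad\theta s_1+(1-\theta)s_2\ge0, \tag{10}$$

*then every fourth-order tensor satisfies*

$$N_{s_3}(T_3)\le N_{s_1}(T_1)^\theta\,N_{s_2}(T_2)^{1-\theta}. \tag{11}$$

*If (10) fails, then (11) fails even with an arbitrary dimension-independent constant on the right.*

*Proof.* Write $u=\theta s_1$ and $v=(1-\theta)s_2$. For $\mathcal E^1_m$, $\mathcal E^2_m$ and $\mathcal E^3_m$, the ratio of the left side of (11) to the right side is

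$$m^{2(s_3-v)},\qquad m^{2(s_3-u)},\qquad m^{-2(u+v)},$$

respectively. Letting $m\to\infty$ shows that (10) is necessary.

Now assume (10) and $\mathcal T\ne0$. By symmetry let $v\le u$, so that $u\ge w:=|v|$. Since $N_s$ is nondecreasing in $s$, it suffices to treat $s_3=v$ and $u=w$. If $w=0$, all three norms equal $\|\mathcal T\|_F$. Assume $w>0$, and let $A$ be the right side of (11).

We claim that

$$\sigma_j(T_3)\le C_w\,\ell^{2w}A\,j^{-s_3-1/2}\qquad(j\ge1), \tag{12}$$

where $C_w$ depends only on $w$.

*Case $v=w$.* Here $1/s_1=\theta/w$ and $1/s_2=(1-\theta)/w$. Put $\varepsilon=A(2\ell^2/j)^w$, and for $i=1,2$ put

$$x_i=\big(N_{s_i}(T_i)/\varepsilon\big)^{1/s_i},\qquad k_i=\lfloor x_i\rfloor.$$

By (3), $\tau_{k_i}(T_i)\le\varepsilon$. Also $\ell^2k_1k_2\le\ell^2(A/\varepsilon)^{1/w}=j/2$. Thus (8) gives

$$\sqrt{j/2}\;\sigma_j(T_3)\le\tau_{\lfloor j/2\rfloor}(T_3)\le3\varepsilon,$$

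which is (12).

*Case $v=-w$.* Here $s_1>0>s_2$. Apply (7) with $T_2$ and $T_3$ exchanged, $k_2=j$ and $k_1=\lfloor x\rfloor$, where $x>0$. By (3),

$$\sqrt j\,\sigma_j(T_3)\le\kappa_j(T_3)\le b+2a,$$

where $a=x^{-s_1}N_{s_1}(T_1)$ and $b=(\ell^2xj)^{-s_2}N_{s_2}(T_2)$.

Choose $x$ so that $a=b$. Both then equal $a^\theta b^{1-\theta}=(\ell^2j)^wA$, and (12) follows.

In both cases $1/p_3:=s_3+1/2$ is positive. Summing the $p_3$-th powers of (12) over $j\le d^2$ gives

$$N_{s_3}(T_3)\le C_w\,\ell^{2w}(1+2\log d)^{1/p_3}A.$$

Apply this to $\mathcal T^{\boxtimes n}$. The norms are raised to the power $n$. The prefactor grows only polynomially in $n$, since $d$ is replaced by $d^n$. Taking $n$-th roots and letting $n\to\infty$ proves (11). ∎

Rank-one tensors give equality in (11), so the constant $1$ is optimal. The inequalities (2) are the cases $\theta=\frac12$ and $(s_1,s_2,s_3)=(\frac12,\pm\frac12,\pm\frac14)$.

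**Remark 2 (Rank and Entropy).** For $s>0$, Theorem 3 gives

$$N_{s/2}(T_3)^{2/s}\le N_s(T_1)^{1/s}N_s(T_2)^{1/s}.$$

As $s\to\infty$, this becomes (1). For a unit tensor, the limit $s\to0$ is the triangle inequality for the Shannon entropies of the three squared spectra.

**Corollary 1.** *If $r=\operatorname{rank}T_1\ge1$, then for all $0<p\le\infty$,*

$$\|T_3\|_{S_p}\le r^{|1/p-1/2|}\,\|T_2\|_{S_p}. \tag{13}$$

*Proof.* Let $s=1/p-1/2$. In (11), take $s_2=s$, $s_3=(1-\theta)s$ and $\theta s_1=(1-\theta)|s|$. By (4), $N_{s_1}(T_1)^\theta\le r^{(1-\theta)|s|}\|\mathcal T\|_F^\theta$. Let $\theta\to0$. ∎

Equality holds in (13) for $\mathcal E^2_m$ when $p\le2$, and for $\mathcal E^3_m$ when $p\ge2$.

**Remark 3 (Block Matrices).** If $T_1$ is viewed as a block matrix, then $T_2$ is its realignment and $T_3$ is its partial transpose. So (2), with the labels permuted, shows that the realignment of a density matrix with positive partial transpose has Schatten-$4/3$ norm at most $1$.

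### B. COMPLETENESS

Theorem 3 involves only three norms at a time. On the logarithmic scale, it nevertheless describes the joint behavior of all the Schatten norms.

**Theorem 4.** *Let $f_1,f_2,f_3:[-\frac12,\infty)\to\mathbb R$. There are real tensors $\mathcal T^{(n)}$, of unit Frobenius norm and unrestricted size, with*

$$\lim_{n\to\infty}\frac1n\log N_s\big(T_i^{(n)}\big)=f_i(s)\qquad\text{for all }i\text{ and }s$$

*if and only if both of the following hold.*

*(A) Each $f_i$ is convex and nondecreasing, and $f_i(0)=0$.*

*(B) For every ordering of the three functions, $f_3(s_3)\le\theta f_1(s_1)+(1-\theta)f_2(s_2)$ whenever $0<\theta<1$ and (10) holds.*

*Proof.* Necessity follows from §II-A and Theorem 3. For sufficiency, call $(e;a_1,a_2,a_3)$ *admissible* if the $a_i\ge0$ satisfy the three triangle inequalities and

$$e+a_is\le f_i(s)\qquad\text{for all }i\text{ and }s.$$

*Step 1: every supporting line extends to an admissible tuple.* By symmetry, consider a supporting line $e+a_3s$ of $f_3$ at an interior point. By (A), $a_3\ge0$ and $e\le0$.

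For $i=1,2$ and $s\ne0$, put $\phi_i(s)=(f_i(s)-e)/s$. The slopes $a\ge0$ with $e+as\le f_i(s)$ for all $s$ form the interval $[l_i,u_i]$, where

$$l_i=\max\Big\{0,\ \sup_{s<0}\phi_i(s)\Big\},\qquad u_i=\inf_{s>0}\phi_i(s).$$

This interval is nonempty, since it contains every subgradient of $f_i$ at $0$.

Given $s_1,s_2>0$, put $w=(1/s_1+1/s_2)^{-1}$ and apply (B) with $\theta=w/s_1$ and $s_3=w$. Since $e+a_3w\le f_3(w)$, this gives $a_3\le\phi_1(s_1)+\phi_2(s_2)$. Hence

$$a_3\le u_1+u_2. \tag{14}$$

Given $s_1>0>s_2$, put $w=(1/s_1-1/s_2)^{-1}$ and apply (B) with $\theta=w/s_1$ and $s_3=-w$. This gives $-a_3\le\phi_1(s_1)-\phi_2(s_2)$. Hence

$$l_2\le u_1+a_3,\qquad\text{and symmetrically}\qquad l_1\le u_2+a_3. \tag{15}$$

Assume without loss of generality that $u_1\le u_2$. Choose

$$a_1=u_1,\qquad a_2=\min\{u_2,\ u_1+a_3\}.$$

By (15), $a_2\in[l_2,u_2]$. By construction $a_1\le a_2\le a_1+a_3$, and (14) gives $a_3\le a_1+a_2$. So the tuple is admissible.

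*Step 2: realizing one tuple.* For $\{i,j,l\}=\{1,2,3\}$, put $m_i=\lceil\exp(n(a_j+a_l-a_i)/4)\rceil$. Consider

$$\exp(ne)\;\mathcal E^1_{m_1}\boxtimes\mathcal E^2_{m_2}\boxtimes\mathcal E^3_{m_3}.$$

Its $i$-th reshaping is flat of rank $(m_jm_l)^2$. By the triangle inequalities, this rank lies between $\exp(na_i)$ and $16\exp(na_i)$. So $\log N_s$ of that reshaping differs from $n(e+a_is)$ by at most $|s|\log16$.

*Step 3: direct sums.* For each $i$ and each rational $t>-1/2$, extend a supporting line of $f_i$ at $t$ by Step 1. Enumerate the resulting tuples as $(e^b;a_1^b,a_2^b,a_3^b)$, $b\ge1$. By (A), each $f_i$ is continuous with locally bounded slopes, including at $-1/2$. Therefore

$$\sup_b\,(e^b+a_i^bs)=f_i(s)\qquad\text{for all }i\text{ and }s.$$

Let $\mathcal T^{(n)}$ be the mode-wise direct sum of the tensors from Step 2 for $b\le n$. Each reshaping is block diagonal. So its $N_s$ lies between the largest $N_s$ of a block and $n^{s+1/2}$ times that value. It follows that

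$$\frac1n\log N_s\big(T_i^{(n)}\big)=\max_{b\le n}\,(e^b+a_i^bs)+o(1)\longrightarrow f_i(s).$$

Since $f_i(0)=0$, normalizing to unit Frobenius norm does not change these limits. ∎

**Remark 4 (No Further Inequalities).** Suppose that a finite product $\prod_jN_{s_j}(T_{i_j})^{c_j}$, with real $c_j$, is bounded over unit tensors of all sizes. By Theorem 4, $\sum_jc_jf_{i_j}(s_j)\le0$ for every triple satisfying (A) and (B). So the bound holds with constant $1$, and it follows from Hölder's inequality, monotonicity and Theorem 3.

## VI. THE BALANCED SPECTRAL $(k,p)$-SUPPORT NORMS

We now return to the norm of [1] and its three versions $\|T_i\|_{(k,p)}$.

**Theorem 5.** *Let $k\ge1$, $1\le p\le\infty$, $1/p+1/q=1$, and $A=(\|T_1\|_{(k,p)}\|T_2\|_{(k,p)})^{1/2}$.*

*(a) In all dimensions, $\|T_3\|_{S_{4/3}}\le k^{1/q}A$. The constant is attained, and no exponent below $4/3$ admits a dimension-free constant.*

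*(b) If $k\le d$, then $\|T_3\|_{(k,p)}\le2\sqrt d\,A$. If moreover $d$ is a perfect square, some nonzero tensor has $\|T_3\|_{(k,p)}=\sqrt d\,A$.*

*(c) If $r=\operatorname{rank}T_1\ge1$, then*

$$\|T_3\|_{(rk,p)}\le2r^{|1/p-1/2|}\|T_2\|_{(k,p)},\qquad\|T_3\|_{(\ell^2rk,\,2)}\le\|T_2\|_{(k,2)}.$$

*Proof.* (a) Combine (2) with (5). For sharpness, take $\mathcal E^1_m\boxtimes\mathcal E^2_m$ with $m^2\ge k$. Its reshapings are flat of ranks $m^2,m^2,m^4$. Thus $A=k^{-1/q}m$ and $N_s(T_3)=m^{4s}$. Equality holds at $s=1/4$, and the ratio is unbounded for $s>1/4$.

(b) We bound the two terms on the right of (5). Since $\operatorname{rank}T_3\le d^2$, (4) and (a) give $k^{-1/q}\|T_3\|_*\le\sqrt d\,A$.

If $p\le2$, put $s=1/p-1/2\le1/2$. By (4), (11) and (5),

$$N_s(T_3)\le d^sN_{s/2}(T_3)\le d^s\big(N_s(T_1)N_s(T_2)\big)^{1/2}\le\sqrt d\,A.$$

If $p>2$, each matrix generating the unit ball has Frobenius norm at most $\sqrt k$. Hence $\|T_3\|_{S_p}\le\|\mathcal T\|_F\le\sqrt k\,A\le\sqrt d\,A$.

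For $d=m^2$, the tensor used in (a) has all modes of size $d$. It satisfies $\|T_3\|_{(k,p)}=k^{-1/q}m^2=\sqrt d\,A$.

(c) Let $s=1/p-1/2=1/2-1/q$. By (5) and (13),

$$\|T_3\|_{(rk,p)}\le r^{|s|}\|T_2\|_{S_p}+r^sk^{-1/q}\|T_2\|_*\le2r^{|s|}\|T_2\|_{(k,p)}.$$

For the second inequality put $L=\ell^2r$. Let $x$ list the numbers $\sigma_j(T_3)^2$, and let $y$ list each $\sigma_j(T_2)^2/L$ exactly $L$ times. Pad both with zeros to a common length. They have the same sum.

By (9), the partial sums of $x$ dominate those of $y$ at all multiples of $L$. Between consecutive multiples, the former are concave and the latter are linear. So $x$ majorizes $y$.

By the variational formula for the $k$-support norm [4], $\|M\|_{(k,2)}^2=\Psi_k(\sigma(M)^2)$, where

$$\Psi_k(z)=\inf\Big\{\sum_jz_j/t_j:\ 0<t_j\le1,\ \sum_jt_j\le k\Big\}.$$

This function is symmetric and concave, so $\Psi_{Lk}(x)\le\Psi_{Lk}(y)$. Repeating each weight $t_j$ exactly $L$ times shows that $\Psi_{Lk}(y)\le\|T_2\|_{(k,2)}^2$. ∎

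**Remark 5 (Color Videos).** For a tensor of size height × width × channels × frames, the matrix $T_1$ has one column for each channel of each frame. Its rank is at most $3$ for a still color scene. The video experiments of [1] use $T_3$. When $T_1$ has small rank $r$, part (c) with $p=2$ shows that switching between $T_2$ and $T_3$ costs at most a factor $r$ in $k$ and a factor $2$ in the norm. Theorem 1 compares the two spectra when $T_1$ is only approximately of low rank.

## VII. CONCLUSION

The singular values of the three square reshapings of a tensor obey a family of triangle inequalities. For Schatten norms these hold with constant one, in an exactly determined range of exponents. Together with the elementary single-matrix inequalities, they generate all dimension-free multiplicative constraints. They contain the rank inequality (1) as a limit, and they bound the effect of the choice of reshaping on the balanced spectral $(k,p)$-support norm.

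The comparisons of Theorems 1 and 2(a) carry logarithmic factors that we have neither removed nor shown to be necessary. In particular, we leave open whether $\kappa_k(T_2)\le\kappa_{rk}(T_3)$ always holds with $r=\operatorname{rank}T_1$.

## REFERENCES

[1] D. Wei, A. Wang, B. Wang, and X. Feng, "Tensor completion using spectral $(k,p)$-support norm," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2811396.

[2] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[3] A. M. McDonald, M. Pontil, and D. Stamos, "Fitting spectral decay with the $k$-support norm," in *Proc. AISTATS*, 2016.

[4] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on $k$-support and cluster norms," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] J. Cadney, M. Huber, N. Linden, and A. Winter, "Inequalities for the ranks of multipartite quantum states," *Linear Algebra Appl.*, vol. 452, 2014.

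[6] Z. Song, L. Chen, Y. Sun, and M. Hu, "A complete picture of the four-party linear inequalities in terms of the 0-entropy," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[7] N. Linden, M. Mosonyi, and A. Winter, "The structure of Rényi entropic inequalities," *Proc. Roy. Soc. A*, vol. 469, 2013.

[8] E. H. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, vol. 14, 1973.

[9] M. Wang, K. Dao Duc, J. Fischer, and Y. S. Song, "Operator norm inequalities between tensor unfoldings on the partition lattice," *Linear Algebra Appl.*, vol. 520, 2017.

[10] B. Jiang, S. Ma, and S. Zhang, "Low-M-rank tensor completion and robust tensor PCA," arXiv:1501.03689.

[11] F. Dupuis, "Chain rules for quantum Rényi entropies," *J. Math. Phys.*, vol. 56, 2015.

[12] P. Vrana, "A family of multipartite entanglement measures," arXiv:2008.11108.

[13] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," arXiv:2211.13372.

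[14] M. Christandl, M. B. Şahinoğlu, and M. Walter, "Recoupling coefficients and quantum entropies," *Ann. Henri Poincaré*, vol. 19, 2018.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[16] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[17] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, "Concentrating partial entanglement by local operations," *Phys. Rev. A*, vol. 53, 1996.

[18] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.
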